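# A Sharp Factorial Limit on Higher-Order Disturbance Rejection for an Integrator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kuang and Lin quantify nonlinear disturbance rejection by a gain from the derivative of the disturbance to the output, and raise the question of higher derivatives. For their integrator plant, we determine how slowly the quadratic gain $\gamma_k$ from the $k$th derivative can grow. In continuous time, among controllers whose energy-to-peak gain from disturbance to control is at most $\sqrt B$, the infimum of $\limsup\gamma_k^{1/k}/k$ is exactly $2/(\pi B)$. In discrete time, among controllers whose disturbance-to-output $\ell^2$ gain is at most $M>1$, the least $\gamma_k$ is $(k-1)!\,(e/(\pi\log M))^k$ up to constants depending only on $M$. One nonlinear controller attains this for all $k$ at once. In fact, it is optimal within a factor depending only on $M$ for every bounded frequency weight on the disturbance. In both settings, every linear time-invariant controller in the class has $\gamma_k^{1/k}/k\to\infty$. Our controllers use exact measurements and unbounded memory.

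## I. Introduction

Kuang and Lin [1] call a nonlinear system *high-pass* when its output can be bounded by the derivative of its input. They verify this property for nonlinear PI control of $\dot y=u+d$. They also define high-pass behavior of order $k$, written NHP($k$), and report knowing no strictly nonlinear example with $k>1$ that can be checked by hand [1, §VII].

We ask how far the order can be raised. Each closed loop has a sequence of gains $\gamma_1,\gamma_2,\dots$, possibly infinite, where $\gamma_k$ is the $L^2$ gain from $d^{(k)}$ to $y$. Under a limit on control effort, the answer depends on the controller class:

- **linear** A time-invariant loop has $\gamma_k>A^kk!$ for every $A$ and all large $k$. (This follows from the classical integrability of log-sensitivity.)
- **nonlinear** A single loop can have $\gamma_k\le A^kk!$ for all large $k$. The infimum of such $A$ is positive, and we compute it. (See §III.)

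### A. Related work

*1) Systems theory:* Stability with respect to input derivatives is studied in [2]. The obstruction for linear filters goes back to Paley and Wiener [3] and Bode [4]. Worst-case accuracy limits at a fixed order, under an amplitude bound on a derivative, are known for causal differentiators [5] and sampled controllers [6]. We know of no earlier determination of the growth of $\gamma_k$ over all causal controllers.

*2) Robust control:* For a known linear plant and a single $H^\infty$ criterion, nonlinear control offers no advantage [7]. Multidisk synthesis handles several criteria with linear controllers [8], [9]. Worst-case adaptive guarantees are available for finite sets of models [10] and for unknown systems of a given dimension [11]. Online regression [12] competes with linear predictors up to an additive regret. We need a multiplicative guarantee that depends on neither the number of competing filters nor their order.

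Several of our ingredients are borrowed. Selecting the filter with the least accumulated error comes from supervisory control [13]. That following the leader costs nothing in continuous time is familiar in online learning; compare [14]. Proposition 4 is an infinite-order form of a conversion-factor identity of fast least squares [15]. Our tuning of the regularizer is in the spirit of [16], and our use of an energy budget resembles [17].

### B. Contributions

*1) Systems theory:* In §III we impose the effort limit $|u(t)|^2\le B\int_0^td^2$ and show that the best growth rate of $\gamma_k^{1/k}/k$ is $2/(\pi B)$, as an infimum. The closed loops that approach it are strictly nonlinear and infinite-dimensional. They satisfy the NHP($k$) gain inequalities for every $k$.

*2) Robust control:* In §IV we sample the plant and replace the effort limit by a bound $M>1$ on the gain from $d$ to $y$. We construct one controller that respects this bound exactly. For every bounded frequency weight, its weighted gain is within a factor $C_M$ of that of any controller respecting the same bound, even one designed for that weight. We obtain $C_M=21M$ for $M\ge4$, and §VI shows that $C_M\ge M$ is necessary.

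In §V we use this controller to find the optimal sampled gain $\gamma_k$ up to constants depending only on $M$. For large $k$, it improves by a factor of order at least $\sqrt k$ on every linear time-invariant (LTI) design with the same $M$, including designs made for that one $k$.

## II. Preliminaries

Signals are real and vanish at negative times unless stated otherwise. We write $\|v\|_t^2$ for $\int_0^tv^2$ or $\sum_{i=0}^tv_i^2$, and $\|v\|$ for the norm over all time. Logarithms are natural.

In discrete time, $z$ is the unit delay. A sequence is identified with the function $\sum v_iz^i$ on the circle $z=e^{i\omega}$, $|\omega|\le\pi$, so that $\|v\|^2=\int|v|^2\,dm$ with $dm=d\omega/2\pi$. A *monic filter* is an $S\in H^2$ with real coefficients and $S(0)=1$.

We use two standard facts [18, Ch. II].

**(H1)** If $F\ne0$ belongs to $H^2$ of the disc or right half-plane, then $\log|F|$ is locally integrable on the boundary. On the disc, $\log|F(0)|\le\int\log|F|\,dm$.

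**(H2)** If $w\ge0$ is bounded and even on the circle and $\log w$ is integrable, there is an $O\in H^\infty$ with real coefficients, $|O|=w$ almost everywhere, and $O(0)=\exp\int\log w\,dm$.

## III. The growth rate in continuous time

Consider the plant of [1, §VI],
$$\dot y=u+d,\qquad y(0)=0. \tag{1}$$
A controller is any causal map from locally square-integrable $d$ to measurable $u$. This covers every well-posed output feedback law. Conversely, exact measurements reveal the past of $d=\dot y-u$.

**Definition 1.** A controller has *effort* $B>0$ if $|u(t)|\le\sqrt B\,\|d\|_t$ for all $d$ and $t$. Its *$k$th gain* $\gamma_k\in[0,\infty]$ is the least constant such that
$$\|y\|_T\le\gamma_k\|d^{(k)}\|_T$$
for all $T$ and all smooth $d$ vanishing near $t=0$.

An LTI controller of effort $B$ has the form $u=-\theta*d$ with $\|\theta\|^2\le B$, so $B$ is a noise bandwidth. For example, linear PI control with gains $k_p,k_i>0$ has effort $(k_p^2+k_i)/(2k_p)$.

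### A. Butterworth filters

One family of filters supplies both the worst disturbances and the controller. For $b>0$ and $k\ge1$, put
$$\Omega_k=b\sin\frac{\pi}{2k},\qquad P_k(s)=\prod_{j=1}^k(s-\zeta_j),\qquad \zeta_j=\Omega_ke^{i\pi(2j+k-1)/2k}.$$
Then $P_k$ is Hurwitz, $-\sum_j\zeta_j=b$, and
$$P_k(s)P_k(-s)=\Omega_k^{2k}+(-1)^ks^{2k}. \tag{2}$$
Let $S_k=s^k/P_k$, and let $\theta_k$ be the impulse response of $1-S_k$. By (2), $|S_k(i\omega)|\le1$ and $|P_k(i\omega)|\ge\Omega_k^k$.

**Proposition 1.** With derivatives taken on $t>0$,
$$|\theta_k(t)-b|\le2b(e^{2bt}-1),\qquad\|\theta_k\|^2\le b,\qquad\|\theta_k^{(k)}\|^2\le\Omega_k^{2k+1}.$$

*Proof.* Expand $S_k=\prod_j(1-\zeta_j/s)^{-1}=\sum_{n\ge0}a_ns^{-n}$. Here $a_1=-b$ and $|a_n|\le(k\Omega_k)^n\le(2b)^n$. The first bound follows from $\theta_k(t)=-\sum_{n\ge1}a_nt^{n-1}/(n-1)!$.

On the imaginary axis, $|S_k|\le1$ gives $|1-S_k|^2\le2\operatorname{Re}(1-S_k)$. The right side is the Fourier transform of $\theta_k(|t|)$. Plancherel's theorem and Fourier inversion give $\|\theta_k\|^2\le\theta_k(0)=b$.

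Let $g$ be the impulse response of $1/P_k$. Then $\theta_k=-g^{(k)}$, so (2) gives $\theta_k^{(k)}=\pm\Omega_k^{2k}g$. Finally,
$$\|g\|^2=\frac1{2\pi}\int_{\mathbb R}\frac{d\omega}{\Omega_k^{2k}+\omega^{2k}}\le\Omega_k^{1-2k}.\qquad\blacksquare$$

### B. A lower bound for all controllers

**Theorem 1.** Let $b>B$. There is $c>0$, depending only on $b$ and $B$, such that every controller of effort $B$ satisfies
$$\gamma_k\ge c\left(\frac{2k}{\pi b}\right)^k\qquad(k\ge1).$$

*Proof.* We play the impulse response backward. Put $\eta=(b-\sqrt{Bb})/2>0$. By Proposition 1, there is $\delta>0$, independent of $k$, such that $\theta_k\ge b-\eta$ on $[0,\delta]$.

Fix a smooth $\chi$ with values in $[0,1]$ that vanishes near zero and equals one on $[1,\infty)$. For $T>1+\delta$, take a smooth disturbance with
$$d(t)=\chi(t)\theta_k(T-t)\qquad(0\le t\le T).$$
Then $\|d\|_T^2\le b$, so $|u|\le\sqrt{Bb}$ on $[0,T]$. Hence $\dot y\ge\eta$ on $[T-\delta,T]$, which forces $\|y\|_T^2\ge\eta^2\delta^3/12$.

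All derivatives of $\theta_k$ decay exponentially. Thus, as $T\to\infty$,
$$\|d^{(k)}\|_T\to\|\theta_k^{(k)}\|\le\sqrt b\,(\pi b/2k)^k.$$
Taking the ratio proves the claim. $\blacksquare$

**Remark 1.** The bound survives if both inequalities in Definition 1 are allowed additive constants independent of $d$. It suffices to multiply the disturbance by a large number.

### C. Example: a loop that is high-pass of every order

Fix $0<b<B$ and put $a=(\sqrt B-\sqrt b)^2$. Define
$$n(t)=\text{the least }n\ge1\text{ minimizing }n\|S_nd\|_t^2,\qquad u(t)=-(\theta_{n(t)}*d)(t)-ay(t). \tag{3}$$

**Theorem 2.** The controller (3) is well defined and has effort $B$. For all $k\ge1$, all $T$, and all smooth $d$ vanishing near zero,
$$a^2\|y\|_T^2+\|\dot y\|_T^2\le k\left(b\sin\frac\pi{2k}\right)^{-2k}\|d^{(k)}\|_T^2. \tag{4}$$

*Proof.* Since $d=S_nd+\theta_n*d$, we have $d(t)^2\le2(S_nd)(t)^2+2b\|d\|_t^2$. Gronwall's inequality gives
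$$\|S_1d\|_t^2\le\|d\|_t^2\le2e^{2bt}\|S_nd\|_t^2 .$$
On $[0,T]$, therefore, only indices $n\le2e^{2bT}$ need be considered. It follows that $n(t)$ exists and is measurable, and that
$$\Lambda(t)=\min_n n\|S_nd\|_t^2$$
is locally absolutely continuous.

Put $e(t)=(S_{n(t)}d)(t)$. Two absolutely continuous functions have equal derivatives almost everywhere on the set where they agree. Hence $\dot\Lambda=n(t)e^2\ge e^2$ almost everywhere.

The closed loop is $\dot y+ay=e$. Squaring and integrating,
$$a^2\|y\|_t^2+\|\dot y\|_t^2+ay(t)^2=\|e\|_t^2\le\Lambda(t)\le\|d\|_t^2. \tag{5}$$
In particular, $a|y(t)|\le\sqrt a\,\|d\|_t$, so $|u(t)|\le(\sqrt b+\sqrt a)\|d\|_t=\sqrt B\,\|d\|_t$.

Finally, $S_kd=P_k^{-1}d^{(k)}$, and $P_k^{-1}$ is causal with gain $\Omega_k^{-k}$. Using $\Lambda(T)\le k\|S_kd\|_T^2$ in (5) gives (4). $\blacksquare$

Letting $b\to B$ in Theorems 1 and 2 determines the rate.

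**Corollary 1.** Over controllers of effort $B$ for (1),
$$\inf\ \limsup_{k\to\infty}\frac{\gamma_k^{1/k}}k=\frac2{\pi B}.$$

**Remark 2.** If a smooth $d$ does not start from rest, $S_kd$ acquires an exponentially decaying term determined by $d(0),\dots,d^{(k-1)}(0)$. The norm bounds then gain only an additive constant. Thus $d^{(k)}\in L^2$ for some $k$ implies $y,\dot y\in L^2$, and so $y\to0$. The same loop rejects every polynomial disturbance.

### D. Comparison with linear control

**Proposition 2.** Every LTI controller of finite effort has $\gamma_k^{1/k}/k\to\infty$.

*Proof.* Write $u=-\theta*d$ and $S=1-\mathcal L\theta$. The function $S/(1+s)$ is a nonzero element of $H^2$, so $\log|S(i\omega)|$ is integrable near zero by (H1).

If $\gamma_k<\infty$, Plancherel's theorem gives $|S(i\omega)|\le\gamma_k|\omega|^{k+1}\le\gamma_k|\omega|^k$ for almost all $|\omega|\le1$. For any $A>0$ and $k\ge A$, it follows that
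$$\frac1A\int_0^{A/k}\log|S(i\omega)|\,d\omega\le\log\frac{A\gamma_k^{1/k}}{k}-1.$$
The left side tends to zero, so $\liminf\gamma_k^{1/k}/k\ge1/A$. Now let $A\to0$. $\blacksquare$

**Remark 3.** The loop (3) is time-invariant, so Proposition 2 shows that it is strictly nonlinear. By (4) and (5), it satisfies the gain inequalities of NHP($k$) with smoothness two and quadratic cost [1, §VII], for every $k\ge1$.

## IV. One sampled controller for every weight

Sampling (1) with a zero-order hold and unit period gives
$$y_t=y_{t-1}+u_t+d_t,\qquad y_{-1}=0. \tag{6}$$
Here $d_t$ is the integral of the disturbance over one period, and $u_t$ is any function of $y_0,\dots,y_{t-1}$. Those outputs and $d_0,\dots,d_{t-1}$ determine each other. A controller is therefore an arbitrary predictor:
$$y_t=d_t-p_t,\qquad p_t=p_t(d_0,\dots,d_{t-1}).$$

**Definition 2.** A *weight* is a bounded, even, measurable function $W$ on the circle that is positive almost everywhere. The gain $\gamma(W)\in[0,\infty]$ of a controller is the least constant such that $\|y\|\le\gamma(W)\|Wd\|$ for all finitely supported $d$. The controller is *$M$-admissible* if $\gamma(1)\le M$.

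From now on, fix $M>1$ and put $B=M^2-1$.

### A. The unavoidable error

Define the *excess* of a disturbance, and its gain, by
$$x_t=\big(|d_t|-\sqrt B\,\|d\|_{t-1}\big)_+,\qquad\xi(W)=\sup_{d\ne0}\frac{\|x\|}{\|Wd\|}, \tag{7}$$
where $d$ is finitely supported. Neither quantity involves a controller. Since $x_0=|d_0|$, we have $\xi(W)>0$.

**Proposition 3.** Let $W$ be a weight.

(a) Every $M$-admissible controller has $|y_t|\ge x_t$ for all $t$, and hence $\gamma(W)\ge\xi(W)$.

(b) If $\xi=\xi(W)<\infty$, there is a monic $S$ with $\|S\|\le M$ and $\|S/W\|\le\xi$.

(c) In that case there is also a monic $\tilde S$ with $\|\tilde S\|\le\sqrt2M$ and $|\tilde S|\le\sqrt2\,\xi W$ almost everywhere.

*Proof.* (a) Keep the disturbance before time $t$, replace $d_t$ by $-p_t/B$, and set later values to zero. This does not change $p_t$. Admissibility gives
$$M^4p_t^2/B^2\le M^2\big(\|d\|_{t-1}^2+p_t^2/B^2\big).$$
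Thus $|p_t|\le\sqrt B\,\|d\|_{t-1}$, which is the discrete counterpart of Definition 1. For the original disturbance, $|y_t|\ge x_t$ follows.

(b) By shifting time, every finitely supported two-sided sequence satisfies
$$|d_0|\le\sqrt B\,\|(d_i)_{i<0}\|+\xi\|Wd\|.$$
Apply the Hahn–Banach theorem to the functional $((d_i)_{i<0},Wd)\mapsto d_0$. It gives real sequences $\theta$ and $A$, with $\|\theta\|\le\sqrt B$ and $\|A\|\le\xi$, such that
$$d_0=\sum_{i\ge1}\theta_id_{-i}+\sum_{i\in\mathbb Z}A_i(Wd)_{-i}$$
for all such $d$. Hence $S=1-\sum_{i\ge1}\theta_iz^i$ equals $AW$ on the circle, and $\|S\|^2\le1+B=M^2$.

(c) By Jensen's inequality, $\rho=\exp\frac12\int\log(1+|A|^2/\xi^2)\,dm$ is at most $\sqrt2$. By (H2), there is a monic $O$ with $|O|=\rho(1+|A|^2/\xi^2)^{-1/2}$. Take $\tilde S=SO$. $\blacksquare$

### B. A predictor that competes with a ball of filters

For $\lambda>0$, consider the regularized least-squares cost
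$$E_t(\lambda)=\min_{S\text{ monic}}\big\{\lambda\|S\|^2+\|Sd\|_t^2\big\}.$$
Its unique minimizer $S^{t,\lambda}$ is a polynomial determined by $d_0,\dots,d_t$. Also $E_{-1}(\lambda)=\lambda$.

**Proposition 4.** For $t\ge0$,
$$(S^{t-1,\lambda}d)_t^2=\frac{E_{t-1}(\lambda)}{\lambda}\big(E_t(\lambda)-E_{t-1}(\lambda)\big). \tag{8}$$

*Proof.* Put $\phi_t=(d_t,d_{t-1},\dots)^\top$ and $R_t=\lambda I+\sum_{i\le t}\phi_i\phi_i^\top$. Then $E_t=\min_{s_0=1}s^\top R_ts$. The matrix $R_t/\lambda$ differs from the identity in a finite block, so it has a determinant.

Deleting the first row and column of $R_t$ leaves $R_{t-1}$. We also have $R_t=R_{t-1}+\phi_t\phi_t^\top$. The Schur complement and rank-one update formulas therefore give
$$\frac{E_t}\lambda=\frac{\det(R_t/\lambda)}{\det(R_{t-1}/\lambda)}=1+\phi_t^\top R_{t-1}^{-1}\phi_t. \tag{9}$$

Write the coefficients of a monic filter as those of $S^{t-1,\lambda}$ plus $(0,v)$, and put $\varepsilon=(S^{t-1,\lambda}d)_t$. Then
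$$E_t=E_{t-1}+\min_v\big\{v^\top R_{t-2}v+(\varepsilon+v^\top\phi_{t-1})^2\big\}=E_{t-1}+\frac{\varepsilon^2}{1+\phi_{t-1}^\top R_{t-2}^{-1}\phi_{t-1}}.$$
Apply (9) at time $t-1$. $\blacksquare$

We now tune $\lambda$ to hold the first factor in (8) constant. Fix $N>1$, and set $\lambda_t=0$ while $\|d\|_t=0$. Otherwise define $\lambda_t>0$ by
$$E_t(\lambda_t)=N^2\lambda_t. \tag{10}$$
This equation has a unique solution. Indeed, every monic filter preserves the first nonzero sample of $d$, so $E_t(\lambda)/\lambda$ decreases continuously and strictly from infinity to one. Since $E_t\ge E_{t-1}$, we have $\lambda_t\ge\lambda_{t-1}$.

Set $e_t=(S^{t-1,\lambda_{t-1}}d)_t$ if $\lambda_{t-1}>0$, and $e_t=d_t$ otherwise. The prediction $q_t=d_t-e_t$ depends only on $d_0,\dots,d_{t-1}$.

**Proposition 5.** For every $d$, every $T$, and every monic $S$ with $\|S\|<N$,
$$\|e\|_T^2\le\frac{N^2(N^2-1)}{N^2-\|S\|^2}\,\|Sd\|_T^2.$$

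*Proof.* The function $E_t(\lambda)-\lambda$ is nondecreasing, because monic filters have norm at least one. If $\lambda_{t-1}>0$, then (8) and (10) give
$$e_t^2=N^2\big(E_t(\lambda_{t-1})-N^2\lambda_{t-1}\big)\le N^2(N^2-1)(\lambda_t-\lambda_{t-1}).$$
If $\lambda_{t-1}=0$, the same upper bound holds because $e_t^2=d_t^2=(N^2-1)\lambda_t$.

Summing gives $\|e\|_T^2\le N^2(N^2-1)\lambda_T$. By (10), $N^2\lambda_T\le\lambda_T\|S\|^2+\|Sd\|_T^2$, which bounds $\lambda_T$ as required. $\blacksquare$

### C. Enforcing the gain bound

We will run this predictor with $N>M$ and clip its output to obtain $M$-admissibility. Write $D_t=\|d\|_t^2$ and $Y_t=\|y\|_t^2$, and define
$$\ell_t=\sqrt{B\,(D_{t-1}-Y_{t-1}/M^2)},\qquad p_t=\max\{-\ell_t,\min\{q_t,\ell_t\}\}. \tag{11}$$
Put $\kappa=\min\{2,\sqrt M\}$ and $K=1/(\kappa-1)\ge1$.

**Proposition 6.** The controller (11) is well defined and $M$-admissible. For all $d$ and $T$,
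$$\|y\|_T^2\le24K^3\big(\|e\|_T^2+\|x\|_T^2\big).$$

*Proof.* If $Y_{t-1}\le M^2D_{t-1}$, then $\ell_t$ is real, and Cauchy–Schwarz gives
$$y_t^2\le(|d_t|+\ell_t)^2\le M^2(d_t^2+\ell_t^2/B)=M^2D_t-Y_{t-1}.$$
The first assertion follows by induction.

Next we isolate the cost of clipping. Define
$$r_t=\frac{Y_{t-1}}{M^2D_{t-1}}\in[0,1],\qquad v_t=\min\{|d_t|,\sqrt{BD_{t-1}}\},\qquad h_t=r_tv_t,$$
with $r_t=0$ if $D_{t-1}=0$. Projection onto $[-\ell_t,\ell_t]$ gives $|y_t|\le\max\{|e_t|,|d_t|-\ell_t\}$. Since $|d_t|=x_t+v_t$ and $\ell_t\ge(1-r_t)v_t$,
$$|y_t|\le\max\{|e_t|,x_t\}+h_t. \tag{12}$$

Fix $T$ and put $Z=\|e\|_T^2+\|x\|_T^2$. If $Z=0$, then $d$ and $y$ vanish up to time $T$. Otherwise put $H_t=\|h\|_t^2$ and $U_t=H_t+KZ$. Note that $H_t\le D_t$. By (12) and Young's inequality,
$$Y_t\le(\sqrt Z+\sqrt{H_t})^2\le\kappa U_t\qquad(t\le T). \tag{13}$$

If $H_T<K^2Z$, then $Y_T\le\kappa^2K^2Z$, and we are done. Otherwise let $\tau$ be the first time at which $H_\tau\ge K^2Z$. We have $U_{\tau-1}\le\kappa K^2Z$ and
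$$h_\tau^2\le r_\tau BD_{\tau-1}\le Y_{\tau-1}\le\kappa U_{\tau-1}.$$
Consequently,
$$U_\tau\le(1+\kappa)\kappa K^2Z,\qquad U_\tau\le\kappa H_\tau\le\kappa D_\tau. \tag{14}$$

For $\tau<t\le T$, use (13) and $D_{t-1}+v_t^2\le\min\{D_t,M^2D_{t-1}\}$ to obtain
$$\frac1{U_{t-1}}-\frac1{U_t}\le\frac{h_t^2}{U_{t-1}^2}\le\frac{\kappa^2v_t^2}{M^4D_{t-1}^2}\le\frac{\kappa^2}{M^2}\left(\frac1{D_{t-1}}-\frac1{D_t}\right).$$
Summing, and using (14) and $\kappa^4\le M^2$, gives
$$\frac1{U_\tau}-\frac1{U_T}\le\frac{\kappa^2}{M^2D_\tau}\le\frac1{\kappa U_\tau}.$$
Thus $U_T\le\kappa KU_\tau$. By (13) and (14), $Y_T\le(1+\kappa)\kappa^3K^3Z\le24K^3Z$. $\blacksquare$

### D. Simultaneous near-optimality

Let $\mathcal C_M$ be the controller (11) with $N=2M$. It does not depend on a weight. Let $\gamma_{\rm opt}(W)$ be the infimum of $\gamma(W)$ over all $M$-admissible controllers.

**Theorem 3.** For every $M>1$, the controller $\mathcal C_M$ for (6) is $M$-admissible. For every weight $W$,
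$$\xi(W)\le\gamma_{\rm opt}(W)\le\gamma_{\mathcal C_M}(W)\le21K^{3/2}M\,\xi(W).$$
For $M\ge4$, the last factor is $21M$.

*Proof.* Propositions 3(a) and 6 give everything except the last inequality, for which we may assume $\xi=\xi(W)<\infty$. Apply Proposition 5 to the filter in Proposition 3(c):
$$\|e\|_T^2\le8M^2\|\tilde Sd\|^2\le16M^2\xi^2\|Wd\|^2.$$
Also $\|x\|_T\le\xi\|Wd\|$. Proposition 6 gives $\|y\|_T^2\le24\cdot17\,K^3M^2\xi^2\|Wd\|^2$ for every $T$, and $24\cdot17<21^2$. $\blacksquare$

## V. Application to higher-order rejection

For the sampled plant, let $W_k=|1-z|^k$ and $\gamma_k=\gamma(W_k)$. This is the gain from the $k$th difference of $d$. The same gain holds on every finite horizon. Indeed, polynomial multiples of $(1-z)^k$ are dense in $H^2$, so any finite disturbance record has a finitely supported continuation of arbitrarily small additional cost.

Put
$$L=\log M,\qquad\Gamma_k=\frac1{\sqrt k}\left(\frac k{\pi L}\right)^k.$$
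By Stirling's formula, $\Gamma_k$ is within absolute constant factors of $(k-1)!\,(e/(\pi L))^k$.

**Theorem 4.** Let $M>1$. Every $M$-admissible controller for (6) satisfies
$$\gamma_k\ge M\sqrt{L/e}\;\Gamma_k\qquad(k>L).$$
The single controller $\mathcal C_M$ satisfies $\gamma_k\le C\,\Gamma_k$ for all $k\ge1$, where $C$ depends only on $M$.

For the finitely many $k\le L$, the lower bound $\gamma_k\ge\xi(W_k)>0$ also matches up to a constant depending on $M$.

*Proof.* By Theorem 3, it suffices to estimate $\xi=\xi(W_k)$.

*Lower bound.* Assume $\xi<\infty$, and take $S$ from Proposition 3(b). Put $\mu=L/k<1$. Apply Jensen's inequality to $|S/W_k|^2$ on the arc $|\omega|\le\pi\mu$, and to $|S|^2$ on its complement. Since $W_k\le|\omega|^k$, (H1) gives
$$0\le\int\log|S|^2\,dm\le\mu\log\frac{\xi^2}\mu+2k\mu\big(\log(\pi\mu)-1\big)+(1-\mu)\log\frac{M^2}{1-\mu}.$$
The last term is at most $2L(1-\mu)+\mu$. Using $k\mu=L$ and dividing by $\mu$ yields
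$$\log(\xi^2/\mu)\ge2L-1-2k\log(\pi\mu),$$
which is the stated bound.

*Upper bound.* Below, $c$ and $C$ are positive constants depending only on $M$. Since $W_{k+1}\le2W_k$, we have $\xi(W_k)\le2\xi(W_{k+1})$. We may therefore assume $k\ge\max\{2,4L\}$.

For integers $-1\le j\le k$, put
$$m_j=M^{1+j/k},\qquad\omega_j=\frac{\pi\log m_j}{k}\le\frac\pi2.$$
The function $m_j\min\{1,|\omega|/\omega_j\}^k$ has mean logarithm zero. By (H2), it is the modulus of a monic filter $F_j$, and $\|F_j\|\le m_j$.

On $|\omega|\le2\omega_j$, the quantity $k\omega^2$ is bounded, so $W_k=|2\sin(\omega/2)|^k\ge c|\omega|^k$. Elsewhere, use $W_k\ge(2|\omega|/\pi)^k$. Integrating over the two regions gives
$$\|F_j/W_k\|\le C\omega_j^{1/2-k}\le C(1+j/k)^{-k}\Gamma_k\le C2^{-j}\Gamma_k.$$

Take a finitely supported $d$ with $\|W_kd\|=1$. Cauchy–Schwarz, in frequency and in time respectively, gives
$$|(F_jd)_t|\le C2^{-j}\Gamma_k,\qquad|d_t-(F_jd)_t|\le\sqrt{m_j^2-1}\,\|d\|_{t-1}.$$
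Whenever $x_t>0$, it follows that
$$x_t\le C2^{-j}\Gamma_k+\left(\sqrt{m_j^2-1}-\sqrt{M^2-1}\right)\|d\|_{t-1}. \tag{15}$$
The coefficient in parentheses is at most $-c/k$ for $j=-1$, and at most $Cj/k$ for $0\le j\le k$. Taking $j=-1$ shows that $x_t>0$ implies $\|d\|_{t-1}\le Ck\Gamma_k$.

List the times of positive excess backward as $t_0>t_1>\cdots$. At each of them, (7) gives $\|d\|_t>M\|d\|_{t-1}$. Hence
$$\|d\|_{t_j-1}\le CkM^{-j}\Gamma_k.$$
For each listed time with $j\le k$, apply (15) with that same index $j$:
$$x_{t_j}\le C\big(2^{-j}+jM^{-j}\big)\Gamma_k.$$
The squares of these bounds sum to at most $C\Gamma_k^2$. Since $x_t\le|d_t|$, any remaining times contribute at most
$$\|d\|_{t_k-1}^2\le Ck^2M^{-2k}\Gamma_k^2\le C\Gamma_k^2.$$
Therefore $\|x\|\le C\Gamma_k$. $\blacksquare$

## VI. Discussion: the cost of linearity and the cost of a single design

Linear control loses a factor of order at least $\sqrt k$ when it is designed for one order. It loses more than any exponential factor when one design must serve all orders.

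**Proposition 7.** Every $M$-admissible LTI controller for (6) has $\gamma_k\ge M\sqrt k\,\Gamma_k$ for $k>L$. For each fixed such controller, $\gamma_k^{1/k}/k\to\infty$.

*Proof.* The closed loop is a monic filter $S$ with $|S|\le\min\{M,\gamma_k|\omega|^k\}$ almost everywhere. With $\mu=L/k$, (H1) gives
$$0\le(1-\mu)L+\mu\log\gamma_k+k\mu\big(\log(\pi\mu)-1\big).$$
This rearranges to the first claim. The second follows from integrability of $\log|S|$, exactly as in Proposition 2. $\blacksquare$

There is no conflict with [7], because we minimize one gain subject to a hard bound on another.

The factor in Theorem 3 also has the right order as $M\to\infty$.

**Proposition 8.** If a controller for (6) satisfies $\gamma(W)\le C_M\gamma_{\rm opt}(W)$ for every weight, then $C_M\ge M$.

*Proof.* Predicting zero shows that $\gamma_{\rm opt}(1)\le1$. If $C_M<M$, the controller is therefore $M'$-admissible for some $M'\in(1,M)$. Apply the lower bound of Theorem 4 with $M'$ and its upper bound with $M$. For some $c>0$ and all large $k$,
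$$\frac{\gamma(W_k)}{\gamma_{\rm opt}(W_k)}\ge c\left(\frac{\log M}{\log M'}\right)^k.$$
The right side is unbounded, a contradiction. $\blacksquare$

## VII. Conclusion

For an integrator with quadratic costs, the first-order rejection property of [1] extends to all orders in one loop. Under a limit on control effort, or on the sampled disturbance gain, the resulting gains must grow factorially. Nonlinear feedback achieves such growth, and LTI feedback does not. In the sampled case, one controller is optimal for every bounded frequency weight, up to a factor depending only on the gain limit.

Our constructions assume a known scalar plant, exact measurements, and unbounded memory. We have not determined whether smooth finite-dimensional controllers can achieve the same growth.
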